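# Kronecker Covariance Estimation from Two Matrices

Claude

*Autonomous unpublished manuscript*

A Kronecker-structured covariance is known to be estimable from a fixed number of large matrices if its factors are well conditioned, or if that number is sufficiently large. This paper determines how many matrices are needed when the factors are arbitrary. Two normal $p\times q$ matrices suffice to estimate each row and column correlation with error of order $\min(p,q)^{-1/2}$, while one matrix of any size is worth no more than one bivariate observation. Consequently, two sample paths of a separable Gaussian field determine its covariance, and one does not. The whole covariance can be recovered up to bounded factors exactly when the sample size exceeds $\max(p/q,q/p)$ by a fixed proportion, which includes sample sizes at which the likelihood is unbounded. Minimax rates are obtained for every $n\ge2$, both for a whole factor and for a sparse correlation matrix. Non-normal data and arrays are also treated.

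Keywords: Covariance matrix, Equivariance, Kronecker structure, Matrix data, Minimax rate.

## 1. Introduction

Imaging, genomic and space-time studies often record a few large matrices rather than many short vectors. Let $X_1,\dots,X_n\in\mathbb R^{p\times q}$ be independent copies of a centred random matrix with

$$\Gamma=\mathrm{var}(\mathrm{vec}(X_k))=\Psi\otimes\Sigma .$$

Leng and Pan (2018) showed that this structure permits estimation with $n$ fixed. They penalise the correlation matrix of $\sum_kX_kX_k^{\mathsf T}$. If $\Sigma$ has $s_\Sigma$ nonzero off-diagonal entries, their Frobenius error is of order $\{(s_\Sigma+1)\log p/(nq)\}^{1/2}$, as though all $nq$ columns were independent. Zhou (2014) has related results for sparse precision matrices.

Both papers restrict the eigenvalues of the factors, and the restriction matters. If one eigenvalue of $\Psi$ dominates, the $q$ columns act as one, and the estimator is inconsistent for fixed $n$ (Efron, 2009; McCormack and Hoff, 2023). Strong common factors and finely sampled continuous surfaces both cause this kind of failure. Decorrelating the columns requires an estimate of $\Psi$, which in turn requires decorrelated rows. We ask how many observations are needed to break this circle.

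Maximum likelihood gives a partial answer for normal data. Franks et al. (2021) proved bounds free of condition numbers when $n$ exceeds $\max(p/q,q/p)$ by logarithmic factors. They also identified, up to logarithms, the effective sample size

$$N=n\min(q,np)$$

for estimating $\Sigma$. He and Cheng (2026) reduced the requirement to $n\ge C\max(p/q,q/p)$ for a sufficiently large constant $C$. In that range, entrywise bounds follow by sample splitting.

The likelihood cannot settle the question, however. When $n<p/q+q/p$ it is unbounded unless $p^2+q^2-npq=\gcd(p,q)^2$. When $n=2$ and $p,q\ge3$, its maximiser is almost surely unique only if $|p-q|=1$ (Derksen and Makam, 2021; Drton et al., 2021).

We show that the answer is two. For normal data with arbitrary positive definite factors, the findings are as follows.

1. For every $n\ge2$, each correlation in $\Sigma$ has minimax rate $N^{-1/2}$, and sparse correlation matrices have rate $(s_\Sigma\log p/N)^{1/2}$. For $n=1$, no correlation can be estimated with uniformly small error.
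2. The matrix $\Gamma$ can be estimated up to bounded factors in the positive semi-definite order if and only if $n/\max(p/q,q/p)$ stays above one by a fixed margin. Each factor would need the same condition on its dimension if the other were known.
3. Two sample paths of a separable Gaussian field determine its covariance almost surely, without stationarity or smoothness assumptions.

The upper bounds extend to smooth sub-Gaussian entries. The second finding then still needs only two observations, and the first needs three.

With two observations the relative error of a whole factor is necessarily of order one, so an expansion around the truth is not available. We use a global argument. A criterion built from nested column spans is shown to grow faster than the volume of the parameter space, which controls most eigenvalues of a pilot estimate. Passing twice to smaller submatrices then removes the remaining ones.

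Several ingredients have precedents. Triangular equivariance goes back to James and Stein (1961), and Gerard and Hoff (2015) used it for arrays. The likelihood of a single column span appears in Hoff (2016). Our criterion is geodesically convex in the sense of Wiesel (2012), and is a form of operator scaling with specified marginals (Franks, 2018). Comparing the decay of a spherical integral with volume growth is a device from harmonic analysis; see Helgason (1984) and Benoist and Kobayashi (2015).

We use the following notation. The leading $a\times b$ block of $M$ is $M[a,b]$, and $M[a]=M[a,a]$. The principal submatrix on an index set $J$ is $M_J$, and $R^M$ is the correlation matrix of $M$. The spectral, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $|\cdot|_1$. Each factor is identified only up to scale, so we measure error by

$$\delta(M,M')=\log\frac{\lambda_{\max}(M'^{-1}M)}{\lambda_{\min}(M'^{-1}M)} .$$

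Thus $\delta(M,M')\le\epsilon$ means that $M'\preceq aM\preceq e^\epsilon M'$ for some $a>0$. Finally, $m=\min(p,q)$ is assumed to exceed a sufficiently large absolute constant $m_0$.

Section 2 constructs the estimators. Section 3 states the results, including those for arrays, and Section 4 concludes. The appendices contain the proofs.

## 2. Kronecker-structured estimation with arbitrary factors

We work with the linear model of Leng and Pan (2018).

**Condition (A).** $X_k=BS_kA^{\mathsf T}$, where $A$ and $B$ are invertible, $AA^{\mathsf T}=\Psi$ and $BB^{\mathsf T}=\Sigma$. The entries of $S_1,\dots,S_n$ are independent copies of a variable $s$ with mean zero and variance one.

For a set $\mathcal I$ of observations, define

$$\mathcal C_b(M)=\sum_{k\in\mathcal I}X_k[a,b]^{\mathsf T}M^{-1}X_k[a,b],\qquad 
\mathcal R_a(M')=\sum_{k\in\mathcal I}X_k[a,b]M'^{-1}X_k[a,b]^{\mathsf T},$$

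where $M$ is $a\times a$ and $M'$ is $b\times b$. These are the two halves of the flip-flop iteration (Dutilleul, 1999), with block sizes that may change. The first three steps use $\mathcal I=\{1,2\}$. Put $d=16\lfloor m/32\rfloor$.

*Step 1 (pilot).* Among positive definite $d\times d$ matrices of determinant one, let $\Sigma_0$ minimise

$$\ell(M)=\sum_{j=d/2}^{2d}\Big\{\log\det\mathcal C_j(M)+\frac jd\log\det M\Big\}.\tag{1}$$

Lemma 3 shows that the minimiser exists and is unique almost surely. Bounding each $\log\det\mathcal C_j$ by its tangent gives the descent iteration $M\leftarrow\sum_j\mathcal R_d(\mathcal C_j(M))$, followed by rescaling.

*Step 2 (shrink).* Set

$$\Psi_1=\mathcal C_{d/8}(\Sigma_0),\qquad\Sigma_1=\mathcal R_d(\Psi_1),\qquad M_0=\Sigma_1[d/16].\tag{2}$$

Relative to the truth, the pilot may have a few very large or very small eigenvalues. Passing to a leading block removes the small ones. Inversion exchanges the two kinds, so a second passage removes the rest.

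*Step 3 (grow).* Let $a_0=d/16$ and $a_{i+1}=\min(m,\lfloor3a_i/2\rfloor)$. Set $M_{i+1}=\mathcal C_{a_{i+1}}(M_i)$ for even $i$, and $M_{i+1}=\mathcal R_{a_{i+1}}(M_i)$ for odd $i$. Then $a_{10}=m$, and we put $\widetilde\Sigma=M_{10}$.

The remaining observations enter as follows. Let $n_1=\max(2,\lfloor n/2\rfloor)$ and $r=\min(q,\lfloor3n_1m/4\rfloor)$, and define

$$\begin{aligned}
\Psi_*&=\mathcal C_r(\widetilde\Sigma)&&\text{with }\mathcal I=\{1,\dots,n_1\},\\
\bar\Sigma&=\mathcal R_p(\Psi_*)&&\text{with }\mathcal I=\{1,\dots,n\},\\
\check\Sigma&=\mathcal R_p(\Psi_*)&&\text{with }\mathcal I=\{n_1+1,\dots,n\},\text{ if }n\ge3 .
\end{aligned}$$

For a set $J$ of rows, put $\widehat\Sigma^{(J)}=\check\Sigma_J$ if $n\ge3$. If $n=2$, move the rows in $J$ to the top, carry out Steps 1 and 2, and put $\widehat\Sigma^{(J)}=\Sigma_1[\,|J|\,]$.

Let $\widetilde R$ be the symmetric matrix with unit diagonal whose $(i,j)$ entry is the correlation in $\widehat\Sigma^{(\{i,j\})}$. To exploit sparsity we insert it in the convex program of Leng and Pan (2018), with no lower bound on the eigenvalues:

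$$\widehat R^\Sigma=\arg\min\Big\{\tfrac12\|R-\widetilde R\|_F^2+\lambda|R|_1:\ R\succeq0,\ R_{11}=\dots=R_{pp}=1\Big\}.\tag{3}$$

Estimators for $\Psi$ are obtained by transposing the data.

## 3. Theory

The only further assumption concerns the entries.

**Condition (B).** The variable $s$ has density $e^{-V}$, where $V\in C^2(\mathbb R)$, $|V''|\le K$ and $E\exp(s^2/K^2)\le2$.

This covers the normal distribution, and any standardised sum of a bounded variable and an independent nondegenerate normal variable. The constants $c,C>0$ below depend only on $K$ and may change between occurrences. In particular, they never depend on $\Sigma$ or $\Psi$.

The first result says that two observations can turn an arbitrary factor into a well conditioned one.

**Theorem 1.** *Under (A) and (B), the estimator $\widetilde\Sigma$, which uses only $X_1$ and $X_2$, satisfies*

$$\delta(\widetilde\Sigma,\Sigma[m])\le C$$

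*with probability at least $1-Ce^{-cm}$.*

This error does not vanish. The error on a small submatrix does, at the rate of a sample of $N$ independent vectors.

**Theorem 2.** *Assume (A) and (B). Suppose that $n\ge3$, or that $n=2$ and the data are normal. For every set $J$ of rows and every $t\ge1$ with $|J|+t\le cm$,*

$$P\Big(\delta(\widehat\Sigma^{(J)},\Sigma_J)>C\sqrt{\frac{|J|+t}{N}}\Big)\le Ce^{-t}.$$

For normal data, the distribution of $\delta(\widehat\Sigma^{(J)},\Sigma_J)$ is free of $\Sigma$ and $\Psi$. Its quantiles therefore give exact confidence regions, even with two observations.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\log p\le cm$ and $\lambda=C\sqrt{\log p/N}$, with $C$ sufficiently large. With probability at least $1-C/p$,*

$$\max_{i,j}|\widetilde R_{ij}-R^\Sigma_{ij}|\le\lambda,\qquad\|\widehat R^\Sigma-R^\Sigma\|_F\le4\lambda\sqrt{s_\Sigma}.$$

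When $q=O(np)$, this is the rate in Theorem 1 of Leng and Pan (2018), with their eigenvalue condition removed from both factors.

We next estimate all of $\Sigma$, without sparsity. For $nq\ge p$, put

$$\varrho=\frac1n+\log\Big(1+\sqrt{\frac p{nq-p+1}}\Big).$$

Let $\widehat\Sigma=\check\Sigma$ if $N\ge C_0p$, and $\widehat\Sigma=\bar\Sigma$ otherwise. Here $C_0>4$ is a sufficiently large constant depending on $K$, so the first case forces $n\ge3$.

**Theorem 3.** *Assume (A) and (B), $n\ge2$ and $nq\ge p$. Then $\delta(\widehat\Sigma,\Sigma)\le C\varrho$ with probability at least $1-Ce^{-cm}-10^{-(nq-p+1)}$.*

These rates are optimal, and the conditions $n\ge2$ and $nq\ge p$ are necessary.

**Theorem 4.** *Let the data be normal. The following hold for all estimators $\widehat R$ and $\widehat\Sigma$, with suprema over all positive definite $\Sigma$ and $\Psi$.*

*(a) $\sup P(|\widehat R_{12}-R^\Sigma_{12}|\ge cN^{-1/2})\ge1/3$. If $2\le s_0\le p$ and $\log p\le N$, then*

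$$\sup_{s_\Sigma\le s_0}P\Big(\|\widehat R-R^\Sigma\|_F\ge c\sqrt{s_0\log p/N}\Big)\ge1/3 .$$

*(b) If $n\ge2$ and $nq\ge p$, then $\sup P(\delta(\widehat\Sigma,\Sigma)\ge c\varrho)\ge1/3$.*

*(c) If $n=1$ or $nq<p$, then $\sup P(\delta(\widehat\Sigma,\Sigma)>T)=1$ for every $T>0$.*

*(d) If $n=1$, then $\sup P(|\widehat R_{12}-R^\Sigma_{12}|\ge1/2)\ge1/3$, however large $p$ and $q$ are.*

Theorems 3 and 4 locate the threshold for the full covariance.

**Corollary 2.** *For normal data with $m\to\infty$, an estimator satisfying $\delta(\widehat\Gamma,\Gamma)=O_P(1)$ uniformly in $\Sigma$ and $\Psi$ exists if and only if*

$$\liminf\frac{n}{\max(p/q,\,q/p)}>1 .$$

For example, two observations suffice when $p=q$, where the likelihood has no unique maximiser. They also suffice when $(p,q)=(5k,3k)$, where it is unbounded.

The absence of eigenvalue conditions also allows infinite matrices.

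**Corollary 3.** *Let $X_1,X_2$ be independent centred Gaussian fields on a product of two countably infinite sets, with covariance $\sigma(u,u')\psi(v,v')$. There is a measurable function of $(X_1,X_2)$ that equals this covariance almost surely, for all strictly positive definite kernels $\sigma$ and $\psi$. No measurable function of $X_1$ alone has this property.*

For a continuous field on a rectangle, the first statement applies on countable dense subsets and so recovers the entire covariance function.

### 3.1. Array data

The two matrices need not be independent.

**Theorem 5.** *Let $S_1,S_2$ be independent standard normal matrices. Suppose that we observe*

$$X_k=\sum_{l=1}^2\omega_{kl}BS_lA^{\mathsf T},\qquad k=1,2,$$

*where $\omega=(\omega_{kl})$ is invertible and unknown. There are estimators satisfying the conclusions of Theorems 1 and 2 for $n=2$, with constants independent of $\omega$.*

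Now consider $n\ge1$ normal arrays with covariance $\Sigma^{(1)}\otimes\dots\otimes\Sigma^{(L)}$, where $L\ge3$ is fixed and $m_0\le p_1\le\dots\le p_L$. Two parallel slices of one array have the form in Theorem 5. A single array therefore estimates each correlation consistently as the dimensions grow, and estimates each of the first $L-1$ factors with $\delta\le C$.

Whitening those modes gives an estimate of the last factor. If $np_1\cdots p_{L-1}\ge p_L$, this estimate is within distance $CL$ of the Wishart matrix available when the other factors are known. Hence, as $p_1\to\infty$, bounded error is attainable exactly when

$$\liminf\ np_1\cdots p_{L-1}/p_L>1 .$$

Necessity follows from the proofs of Theorem 4(b) and (c) for $nq<2p$, which take $\Psi=I$.

## 4. Conclusion

When the factors are arbitrary, one normal matrix gives no uniformly consistent estimate of a correlation, while two give the optimal rate. The threshold for the whole covariance is $\max(p/q,q/p)$, which lies below the threshold for maximum likelihood.

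We have not proved Theorem 2 for non-normal data with $n=2$. Condition (B) also excludes the discrete and heavy-tailed entries that Leng and Pan (2018) allow. The constants in our proofs are large, and numerical performance has not been studied.

## Appendix A

The proof of Theorem 1 has three parts.

1. The criterion (1) controls the average spread of the log-eigenvalues (Lemmas 2 and 3).
2. A leading block of an equivariant matrix avoids its small eigenvalues (Lemma 4).
3. Each of the ten growing steps adds a bounded amount to the error.

*Reduction.* Write $B=L_\Sigma O_1$ and $A=L_\Psi O_2$, where $L_\Sigma,L_\Psi$ are lower triangular and $O_1,O_2$ are orthogonal. With $Z_k=O_1S_kO_2^{\mathsf T}$,

$$X_k[a,b]=L_\Sigma[a]\,Z_k[a,b]\,L_\Psi[b]^{\mathsf T}.$$

Under this change of coordinates the maps $\mathcal C$ and $\mathcal R$ transform by congruence, and (1) changes by an additive constant. All the covariance estimates thus transform by congruence, up to positive scalars, and $\delta$ is unaffected. We may therefore take $X_k=Z_k$, $\Sigma=I$ and $\Psi=I$.

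Put $Z_k'=O_1V'(S_k)O_2^{\mathsf T}$, with $V'$ applied entrywise. Since $EV'(s)=0$ and $V'$ is $K$-Lipschitz, $V'(s)$ is centred and sub-Gaussian.

Expanding $V$ at its minimum shows that $e^{-V}\le(K/2\pi)^{1/2}$. By Theorem 1.1 of Rudelson and Vershynin (2015), if a vector has independent coordinates with densities bounded by $K'$, then each of its $b$-dimensional orthogonal projections has density at most $(CK')^b$. Hence

$$\text{any $b$ orthonormal linear functionals of $(Z_k)$ have joint density at most } C^b.\tag{4}$$

**Lemma 1.** *Let $Y$ be a $b\times a$ matrix, $a\le b$, whose entries are distinct entries of the $Z_k$. With probability at least $1-Ce^{-cb}$, we have $\|Y\|_2\le C\sqrt b$ and, if $a\le3b/4$, the smallest singular value of $Y$ is at least $c\sqrt b$. The upper bound also holds for the $Z_k'$.*

*Proof.* For unit vectors $u,v$, the variable $u^{\mathsf T}Yv$ is a unit linear combination of independent centred sub-Gaussian variables. A union bound over $1/4$-nets gives the upper bound.

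For a fixed unit $v$, (4) gives $P(|Yv|\le\epsilon\sqrt b)\le(C\epsilon)^b$. Suppose the upper bound holds and some singular value is below $\eta\sqrt b$. Then $|Yv|\le C\eta\sqrt b$ at some point of an $\eta$-net of size at most $(3/\eta)^a$. This has probability at most $C^b\eta^{b/4}$, which is below $e^{-b}$ for a small constant $\eta$. ∎

The next bound is a case of the Gindikin–Karpelevich product formula (Helgason, 1984, Chapter IV). We give a direct proof.

**Lemma 2.** *Let $U$ be Haar distributed on $O(h)$, and let $\Delta_j=|\det U[j]|$. For $0<\alpha<1/2$,*

$$E\prod_{j=1}^h\Delta_j^{-2\alpha}\le(1-2\alpha)^{-h(h-1)/2}.$$

*Proof.* Let $u_1,\dots,u_h$ be the columns of $U$. Then $\Delta_j$ is the volume spanned by $u_1,\dots,u_j,e_{j+1},\dots,e_h$. The volume spanned by $u_1,e_{j+1},\dots,e_h$ is the length $r_j$ of the first $j$ coordinates of $u_1$.

Orthonormalise $u_1,e_h,\dots,e_2$, in that order, to obtain $u_1,f_h,\dots,f_2$. The matrix $U'=(f_i^{\mathsf T}u_j)_{2\le i,j\le h}$ is Haar distributed and independent of $u_1$. By the volume interpretation, $\Delta_j=r_j|\det U'[j-1]|$, with an empty determinant equal to one.

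The ratios $\beta_j=r_j^2/r_{j+1}^2$, $j<h$, are independent $\mathrm{Beta}(j/2,1/2)$ variables, and $\prod_jr_j^2=\prod_j\beta_j^{\,j}$. Moreover,

$$E\beta_j^{-\alpha j}=\frac{\mathrm B((1-2\alpha)j/2,\,1/2)}{\mathrm B(j/2,\,1/2)}\le\frac1{1-2\alpha},$$

because $x\,\mathrm B(x,1/2)=\int_0^1(1-v^{1/x})^{-1/2}dv$ increases with $x$. Induction on $h$ completes the proof. ∎

For a positive definite $d\times d$ matrix $M$, let $\theta_1,\dots,\theta_d$ be the log-eigenvalues of $M^{-1}$, with mean $\bar\theta$. Define

$$D(M)=\sum_{i<j}|\theta_i-\theta_j|,\qquad\text{so that}\qquad D(M)\ge\frac d2\sum_i|\theta_i-\bar\theta|.\tag{5}$$

Both $D$ and $\ell$ are unchanged when $M$ is rescaled.

**Lemma 3.** *Almost surely, (1) has a unique minimiser of determinant one. With probability at least $1-Ce^{-cd}$,*

$$\ell(M)-\ell(I)\ge D(M)/24-Cd^2\quad\text{for all }M.\tag{6}$$

*Proof.* Suppose first that the data are normal.

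*A fixed $M$.* Stack $Z_1[d,2d]$ above $Z_2[d,2d]$. Orthonormalising the columns gives a Haar matrix $U\in O(2d)$. With $U_j=U[2d,j]$,

$$\ell(M)-\ell(I)=\sum_{j=d/2}^{2d}\big\{\log\det\big(U_j^{\mathsf T}(I_2\otimes M^{-1})U_j\big)-j\bar\theta\big\}.$$

List the numbers $\theta_i-\bar\theta$, each twice, as $\gamma_1\ge\dots\ge\gamma_{2d}$, and put $\phi(j)=\gamma_1+\dots+\gamma_j$. Express $U$ in a correspondingly ordered eigenbasis of $I_2\otimes M^{-1}$; it is still Haar distributed. Keeping one term of the Cauchy–Binet formula shows that the $j$th summand is at least $\phi(j)+\log\Delta_j^2$.

Extend $\phi$ linearly to $[0,2d]$. It is concave, nonnegative and zero at both ends, and

$$\int_0^{2d}\phi=\sum_j\phi(j)=\frac12\sum_{i<j}(\gamma_i-\gamma_j)=2D(M).$$

Concavity gives $\phi(3x/4+d/2)\ge3\phi(x)/4$. Therefore

$$\sum_{j\ge d/2}\phi(j)\ge\int_{d/2}^{2d}\phi\ge\frac9{16}\int_0^{2d}\phi=\frac98D(M).$$

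Define

$$g(M)=\exp\big[-0.48\{\ell(M)-\ell(I)\}+0.02D(M)\big].$$

Since $\Delta_j\le1$, the omitted minors can be included in the product. Lemma 2 with $\alpha=0.48$ then yields

$$Eg(M)\le25^{2d^2}e^{-0.52D(M)}.\tag{7}$$

*Integration.* The measure $(\det M)^{-(d+1)/2}dM$ is invariant under congruences. Normalise it so that, in spectral coordinates,

$$d\mu=\prod_{i<j}2\sinh\big(|\theta_i-\theta_j|/2\big)\,d\theta\,dO,$$

where $\theta\in\mathbb R^d$ and $dO$ is the Haar probability measure. The product is at most $e^{D(M)/2}$. By (7) and (5),

$$E\int_{|\bar\theta|\le1}g\,d\mu\le25^{2d^2}\int_{\mathbb R^d}\exp\Big\{-\frac d{100}\Big(\sum_i|\theta_i|-d\Big)\Big\}d\theta\le e^{Cd^2}.\tag{8}$$

*From the integral to the supremum.* For $\det M=1$, let $\mathcal B_M=\{M':e^{-1}M\preceq M'\preceq eM\}$. This set lies in $\{|\bar\theta|\le1\}$. On it, each ordered log-eigenvalue changes by at most one, and the $j$th term of (1) changes by at most $2j$. Thus $g(M')\ge e^{-Cd^2}g(M)$.

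By invariance, $\mu(\mathcal B_M)=\mu(\mathcal B_I)$. Restricting $\theta_i$ to $[(2i-1)/(2d),\,i/d]$ gives

$$\mu(\mathcal B_I)\ge(2d)^{-d}\prod_{i<j}\frac{j-i}{2d}=(2d)^{-d}\prod_{j=1}^{d-1}\frac{j!}{(2d)^j}\ge(2d)^{-d}e^{-2d^2}.$$

Together with (8), these bounds give $E\sup_Mg(M)\le e^{Cd^2}$. Hence $\sup g$ is finite almost surely, and

$$P\big(\sup g>e^{(C+t)d^2}\big)\le e^{-td^2}\quad\text{for all }t>0.\tag{9}$$

*Non-normal data.* By (4), the two blocks have joint density at most $C^{d^2}$. By Lemma 1, their squared Frobenius norms are at most $Cd^2$, except with probability $Ce^{-cd}$. On that set their density is at most $e^{C_1d^2}$ times the standard normal density. Taking $t=C_1+1$ in (9) proves (6). Absolute continuity shows that $\sup g$ is again finite almost surely.

*Existence and uniqueness.* When $\sup g<\infty$, the function $\ell$ has compact sublevel sets in $\{\det M=1\}$, so a minimiser exists. Two distinct minimisers could be joined by a curve $M_t=M^{1/2}e^{tH}M^{1/2}$ with $H\ne0$ and $\mathrm{tr}H=0$.

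By Cauchy–Binet, each $\det\mathcal C_j(M_t)$ is a sum of exponentials in $t$ with nonnegative coefficients. Hence $\ell(M_t)$ is convex and real analytic. It would be constant between the two minimisers, and so on all of $\mathbb R$. This contradicts compactness of the sublevel sets. ∎

In the next lemma, $O(h)$ acts simultaneously on $Z_1[d,2d]$ and $Z_2[d,2d]$. It acts either on their rows, with $h=d$, or on their first $h=d/2$ columns.

**Lemma 4.** *Let $W\succeq0$ be an $h\times h$ measurable function of the two blocks. Suppose that applying any reflection $H$ to the blocks changes $W$ into $HWH$. Fix $\lambda>0$ and an integer $l$ with $d/16\le l\le h/2$. Outside an event of probability $Ce^{-cd}$,*

$$W\text{ has at least $2l$ eigenvalues}\ge\lambda\quad\Longrightarrow\quad W[l]\succeq c\lambda I .$$

*Proof.* If the premise holds, let $\mathcal E$ be the span of the eigenvectors of $W$ with eigenvalues below $\lambda$. Otherwise let $\mathcal E=\{0\}$. Then $\mathcal E$ has codimension at least $2l$, and a reflection $H$ changes it into $H\mathcal E$.

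Let $\mathcal G$ be the event that the four matrices $Z_k[d,2d]$ and $Z'_k[d,2d]$, $k=1,2$, have spectral norm at most $C\sqrt d$. By Lemma 1, $P(\mathcal G^c)\le Ce^{-cd}$.

Fix unit vectors $v\neq w$ in $\mathbb R^h$. Apply the reflection exchanging them to the two blocks, leaving all other entries of $Z_1,Z_2$ fixed. This defines a linear isometry $\mathcal T$ of $S=(S_1,S_2)$. On $\mathcal G$, the change $\Xi_k$ in $Z_k$ has rank at most one and Frobenius norm at most $C\sqrt d$. If $f$ is the joint density of $S$, Taylor's theorem gives, on $\mathcal G$,

$$\log\frac{f(\mathcal TS)}{f(S)}\ge-\sum_k\langle Z_k',\Xi_k\rangle-\frac K2\sum_k\|\Xi_k\|_F^2\ge-Cd .$$

Also $\mathrm{dist}(v,\mathcal E(S))=\mathrm{dist}(w,\mathcal E(\mathcal TS))$. A change of variables yields

$$P\big(\mathcal G,\ \mathrm{dist}(v,\mathcal E)\le2\eta\big)\le e^{Cd}\,P\big(\mathrm{dist}(w,\mathcal E)\le2\eta\big).\tag{10}$$

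We now average over a uniformly distributed $w$. For an orthogonal projection $\Pi$ of rank $2l$,

$$P(|\Pi w|\le\epsilon)\le2^{h/2}\epsilon^{2l}.$$

Indeed, the corresponding cone in the unit ball lies in $\{|\Pi x|\le\epsilon,\ |(I-\Pi)x|\le1\}$. The volume of this set is $\epsilon^{2l}$ times that of a subset of the ball of radius $\sqrt2$. The left side of (10) is therefore at most $C^d\eta^{2l}$.

Take a union bound over an $\eta$-net, of size at most $(3/\eta)^l$, of the unit sphere in $\mathrm{span}(e_1,\dots,e_l)$. Since $l\ge d/16$, the total $C^d\eta^l$ is below $e^{-d}$ for a small constant $\eta$. Outside the exceptional events, every $v$ on this sphere has $\mathrm{dist}(v,\mathcal E)\ge\eta$. Under the premise, this gives $v^{\mathsf T}Wv\ge\lambda\eta^2$. ∎

**Proof of Theorem 1.** We use Lemmas 1, 3 and 4 a bounded number of times, so the total exceptional probability is at most $Ce^{-cm}$.

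Since $\ell(\Sigma_0)\le\ell(I)$, inequalities (5) and (6) give $\sum_i|\theta_i|\le Cd$ for $\Sigma_0$. Hence all but at most $d/32$ eigenvalues of $\Sigma_0$ lie in a fixed interval $[c,C]$. Let $F$ be the span of the corresponding eigenvectors.

Write $W=\mathcal C_{d/2}(\Sigma_0)=Y^{\mathsf T}(I_2\otimes\Sigma_0^{-1})Y$, where $Y$ is the $2d\times(d/2)$ stack of the data. The singular values of $Y$ are of order $\sqrt d$. On the subspace $\{v:Yv\in F\oplus F\}$, whose codimension is at most $d/16$,

$$cd|v|^2\le v^{\mathsf T}Wv\le Cd|v|^2.\tag{11}$$

A reflection of the first $d/2$ columns leaves (1) unchanged, because the sum there starts at $j=d/2$. It therefore leaves $\Sigma_0$ unchanged and conjugates $W$. Lemma 4 with $l=d/8$ gives $\Psi_1=W[d/8]\succeq cdI$.

By (11), $\Psi_1$ has at most $d/16$ eigenvalues above $Cd$. Thus $\Psi_1^{-1}\preceq(C/d)I$, and at least $d/16$ of its eigenvalues are at least $c/d$.

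Next write $\Sigma_1=Y_1(I_2\otimes\Psi_1^{-1})Y_1^{\mathsf T}$, where $Y_1=(Z_1[d,d/8],Z_2[d,d/8])$ is $d\times(d/4)$. Its singular values are also of order $\sqrt d$. It follows that

$$\Sigma_1\preceq CI,\qquad\text{and at least $d/8$ eigenvalues of $\Sigma_1$ are at least }c.\tag{12}$$

An orthogonal transformation of the rows conjugates $\Sigma_0$, by uniqueness. It leaves $\Psi_1$ unchanged and conjugates $\Sigma_1$. Lemma 4 with $l=d/16$ now gives $cI\preceq M_0\preceq CI$.

Finally, the maps $\mathcal C_b$ reverse the positive semi-definite order and are homogeneous. So for every $M$, even one depending on the data,

$$\delta(\mathcal C_b(M),I)\le\delta(M,I)+\delta(\mathcal C_b(I),I),\tag{13}$$

and likewise for $\mathcal R_a$. In Step 3, the last term concerns the Gram matrix of a $2a_i\times a_{i+1}$ matrix with $a_{i+1}\le\frac34(2a_i)$. It is bounded by Lemma 1. Ten applications of (13) finish the proof. ∎

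## Appendix B

This appendix proves the remaining upper bounds. We keep the reduction of Appendix A. Theorem 1, (13) and Lemma 1 show that, with probability at least $1-Ce^{-cm}$,

$$\delta(\Psi_*,I)\le C.\tag{14}$$

**Proof of Theorem 2.** First let $n\ge3$. Put $n_2=n-n_1$ and $Q=\Psi_*^{-1}$, and note that $n_2r\ge cN$. Condition on the first $n_1$ observations and assume (14).

For a unit vector $u$, we have $u^{\mathsf T}\check\Sigma u=\xi^{\mathsf T}(I_{n_2}\otimes Q)\xi$, where $\xi$ consists of orthonormal linear functionals of the remaining $S_k$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$P\Big(|u^{\mathsf T}\check\Sigma u-n_2\mathrm{tr}Q|>C\big\{\sqrt{n_2x}\,\|Q\|_F+x\|Q\|_2\big\}\Big)\le2e^{-x}.$$

Let $F$ be a fixed subspace of dimension $h$, with $h+t\le cN$. Apply this bound with $x=3h+t$ on a $1/4$-net of the unit sphere of $F$. With conditional probability at least $1-2e^{-t}$,

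$$\sup_{u\in F,\,|u|=1}\Big|\frac{u^{\mathsf T}\check\Sigma u}{n_2\mathrm{tr}Q}-1\Big|\le C\sqrt{\frac{h+t}N}\le\frac12.\tag{15}$$

Taking $F$ to be the span of the rows of $L_\Sigma$ indexed by $J$ proves the claim.

Now let $n=2$, with normal data. Then $N$ is of order $d$. Make the reduction after moving $J$ to the top. By the row equivariance noted after (12), the law of $\Sigma_1$ is invariant under orthogonal conjugation. We may therefore represent it as $O\Lambda O^{\mathsf T}$, where $\Lambda$ is the diagonal matrix of its eigenvalues and $O$ is an independent Haar matrix.

Put $\tau=\mathrm{tr}\Lambda/d$. By (12), $\|\Lambda\|_2\le C\tau$ except with probability $Ce^{-cm}$. For such $\Lambda$, the function $w\mapsto w^{\mathsf T}\Lambda w/\tau$ on the unit sphere has mean one and a bounded Lipschitz constant. By concentration on the sphere, it is within $C\sqrt{x/d}$ of one with probability at least $1-2e^{-x}$. The same net argument gives

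$$\big\|\Sigma_1[\,|J|\,]/\tau-I\big\|_2\le C\sqrt{(|J|+t)/d}\le1/2$$

with probability at least $1-Ce^{-t}$, as required. ∎

**Proof of Corollary 1.** If two positive definite $2\times2$ matrices are at distance $\delta\le\epsilon$, their correlations differ by at most $C\epsilon$. Theorem 2 with $t=3\log p$ and a union bound give the first inequality.

The second follows by the argument of Leng and Pan (2018). Put $\Delta=\widehat R^\Sigma-R^\Sigma$, and let $\Delta'$ be its restriction to the off-diagonal support of $R^\Sigma$. Since $R^\Sigma$ is feasible in (3),

$$\tfrac12\|\Delta\|_F^2\le\lambda|\Delta|_1+\lambda\big(|\Delta'|_1-|\Delta-\Delta'|_1\big)=2\lambda|\Delta'|_1\le2\lambda\sqrt{s_\Sigma}\,\|\Delta\|_F.\qquad∎$$

**Proof of Theorem 3.** Since $nq\ge p$,

$$\sqrt{p/N}=\max\big\{1/n,\sqrt{p/(nq)}\big\}\le C\varrho .$$

If $N\ge C_0p$, use (15) with $h=t=p$. Otherwise $\varrho\ge c$, and we use $\bar\Sigma$.

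If $q>p$, then $r\ge p$. In this case (13), (14) and Lemma 1 give $\delta(\bar\Sigma,I)\le C$, which suffices. If $q\le p$, then $r=q$, and

$$\delta(\bar\Sigma,I)\le C+\delta(SS^{\mathsf T},I),\qquad S=(S_1,\dots,S_n).$$

The $p\times nq$ matrix $S$ has independent, identically distributed sub-Gaussian entries. By Theorem 1.1 of Rudelson and Vershynin (2009), its smallest singular value satisfies

$$P\big(s_{\min}(S)\le\epsilon(\sqrt{nq}-\sqrt{p-1})\big)\le(C\epsilon)^{nq-p+1}+e^{-cnq}.$$

Choose $C\epsilon=1/10$, and use $\|S\|_2\le C\sqrt{nq}$. With the stated probability,

$$\delta(\bar\Sigma,I)\le C+2\log\frac{nq}{nq-p+1}\le C\varrho.\qquad∎$$

**Proof of Theorem 5.** For $x\in\mathbb R^2$, let $f(x)=\det(x_1X_1[d]+x_2X_2[d])$, normalised so that its coefficient vector has length one. Choose, measurably as a function of $|f|$, a $2\times2$ matrix $G$ that maximises $|\det G|$ subject to $|f(Gx)|\le1$ for $|x|\le1$. We apply Section 2 to the pair $\sum_lG_{lk}X_l$, $k=1,2$.

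After the reduction, this pair is $\sum_lG'_{lk}Z_l$, with $G'=\omega^{\mathsf T}G$. Define

$$f_0(y)=d^{-d/2}\det(y_1Z_1[d]+y_2Z_2[d]).$$

A scalar multiple of $G'$ maps the unit disc onto a centred ellipse of largest area inside $\{|f_0|\le1\}$. Let its semi-axes be $\alpha\ge\beta$. By Lemma 1, $|f_0(y)|\le(C|y|)^d$ except with probability $Ce^{-cd}$, and then $\alpha\beta\ge c$. Integrating $|y|^2$ over the ellipse and over the larger set gives

$$\frac\pi4\alpha\beta(\alpha^2+\beta^2)\le\frac14\int_0^{2\pi}|f_0(\cos\varphi,\sin\varphi)|^{-4/d}\,d\varphi.\tag{16}$$

For a unit vector $y$, the variable $d^{d/2}|f_0(y)|$ is distributed as a product of independent $\chi_1,\dots,\chi_d$ variables. Hence

$$E|f_0(y)|^{-1/2}\le d^{d/4}\prod_{j\le d}Cj^{-1/4}\le C^d .$$

Jensen's inequality with exponent $d/8$, followed by Markov's inequality, bounds the right side of (16) by $C$ with probability at least $1-e^{-d}$. Thus $\alpha/\beta\le C$. The integral is also finite almost surely, so (16) bounds every maximising sequence and $G$ exists.

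Rescale $G'$ to have absolute determinant one. When $\alpha/\beta\le C$, mixing by $G'$ changes every $\mathcal C_b(M)$ and $\mathcal R_a(M)$ by bounded factors in the positive semi-definite order, uniformly in $M$. It changes (1) by at most $Cd^2$. Therefore (6), and all the singular value bounds used for Theorem 1, remain valid. Existence and uniqueness of the pilot need only invertibility of $G'$.

The two orthogonal actions in Lemma 4 leave $|f|$ unchanged, and hence leave $G'$ unchanged. The equivariance statements remain valid as well. The proofs of Theorem 1, and of Theorem 2 for $n=2$, now apply as written. ∎

## Appendix C: Lower Bounds

In this appendix the data are normal. The following lemma holds for matrices of any size.

**Lemma 5.** *Let $q\ge\max(np,2)$ and $\epsilon>0$. Any finite family of priors for $(\Sigma,\Psi[q-1])$ can be extended to priors for $(\Sigma,\Psi)$ with the following property. A single Markov kernel generates a last column from the first $q-1$ columns, and reproduces the joint law of the data within $\epsilon$ in total variation under each prior. The same holds with rows and columns interchanged.*

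*Proof.* Stack the observations vertically, and let $Y$ be the $np\times(q-1)$ matrix of the first columns. Define the last column by

$$y=\sigma(\tau Yg+z),$$

where $z\sim\mathcal N(0,I_n\otimes\Sigma)$ is independent of $Y$ given the parameters. For fixed $(\sigma,\tau,g)$, this is a matrix normal model whose $\Psi$ is positive definite and extends $\Psi[q-1]$.

Choose $\sigma,\tau,g$ independently. Let $g$ be standard normal, let $\sigma$ and $\tau$ have symmetric signs, and let $\log|\sigma|$ and $\log|\tau|$ be uniform on $[T,2T]$. The kernel uses the same formula with $z$ replaced by $z_0\sim\mathcal N(0,I_{np})$.

The rank of $Y$ is at least $np-1$. So almost surely $z=\lambda z_0+Yw$ for some $\lambda\ne0$ and some $w$, and then

$$y=(\lambda\sigma)\big\{(\tau/\lambda)Y(g+w/\tau)+z_0\big\}.$$

Given $(Y,z,z_0)$, the total variation distance between $(\lambda\sigma,\tau/\lambda,g+w/\tau)$ and $(\sigma,\tau,g)$ is at most $2\big|\log|\lambda|\big|/T+|w|e^{-T}$. Let $T\to\infty$ and apply bounded convergence under each prior. ∎

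Repeated use of the lemma gives two reductions, each with arbitrarily small error.

* **(R1)** A lower bound based on finitely many values of $\Sigma$, for $N$ independent $\mathcal N(0,\Sigma)$ vectors, also holds in our model. To see this, start with $\min(q,np)$ independent columns and add the others one at a time.
* **(R2)** If $n=1$, finitely many priors for the leading $2\times1$ block extend to priors under which the whole matrix is a randomisation of that block. To see this, delete a column when the current number of columns is at least the number of rows, and a row otherwise. Each deletion satisfies Lemma 5, and the process reaches size $2\times1$.

**Proof of Theorem 4.** We use the following form of Fano's inequality. If $H$ laws have Kullback–Leibler divergence at most $\kappa$ from a common law, every test between them has maximal error at least $1-(\kappa+\log2)/\log H$.

*(a)* Use (R1). The identity, and the matrix with a single correlation $\rho=cN^{-1/2}$, have divergence at most $N\rho^2$. The two-point bound proves the first assertion.

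For the second, put $k=\max(1,\lfloor s_0/4\rfloor)$. For each injection $\pi:\{1,\dots,k\}\to\{k+1,\dots,p\}$, let

$$\Sigma_\pi=I+\rho\sum_{i\le k}\big(e_ie_{\pi(i)}^{\mathsf T}+e_{\pi(i)}e_i^{\mathsf T}\big),\qquad\rho=c\sqrt{\log p/N}.$$

There are at least $(p/2)^k$ injections. Each agrees in more than $k/2$ places with at most $2^kp^{k/2}$ of them. We can thus select $(\sqrt p/4)^k$ matrices with pairwise Frobenius distances at least $\rho\sqrt k$. Their divergences from the identity are at most $Nk\rho^2$, and Fano's inequality applies.

*(b)* If $nq\ge2p$, then $\varrho\le3\sqrt{p/N}$. Choose $e^{cp}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Put $\Sigma_v=I+\eta vv^{\mathsf T}$, where $\eta=c'\sqrt{p/N}\le1$. The pairwise distances are at least

$$2\log\frac{1+\eta}{1+\eta/4}\ge\frac\eta2,$$

and the divergences from the identity are at most $N\eta^2/4$. For small $c'$, Fano's inequality and (R1) give the claim.

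If $p\le nq<2p$, take $\Psi=I$. Let $\Sigma_\beta$ be the covariance of $(x,\beta^{\mathsf T}x+z)$, where $(x,z)$ is standard normal in $\mathbb R^{p-1}\times\mathbb R$. Let $(-\widehat\beta,1)$ minimise the quadratic form of $\widehat\Sigma$ among vectors with last coordinate one. Comparing it with $(-\beta,1)$ gives

$$1+|\widehat\beta-\beta|^2\le\exp\delta(\widehat\Sigma,\Sigma_\beta).$$

Give $\beta$ the prior $\mathcal N(0,\tau^2I)$. Its posterior is normal with covariance $(Y^{\mathsf T}Y+\tau^{-2}I)^{-1}$, where $Y$ is the $nq\times(p-1)$ design matrix. A ball of given radius has the largest normal probability when centred at the mean. Letting $\tau\to\infty$, we obtain, for $u>0$ and an independent standard normal $g$,

$$\sup_\beta P(|\widehat\beta-\beta|^2\ge u)\ge P\big(g^{\mathsf T}(Y^{\mathsf T}Y)^{-1}g\ge u\big)=P\big(\chi^2_{p-1}/\chi^2_{nq-p+2}\ge u\big).$$

The two chi-squared variables are independent. The last probability exceeds $1/2$ for $u=cp/(nq-p+1)$. Since $p/(nq-p+1)\ge1$, we have $\log(1+u)\ge c\varrho$.

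*(c)* First let $nq<p$ and $\Psi=I$. Use the covariance of $(x,\beta^{\mathsf T}x+\sigma z)$, with $\beta\sim\mathcal N(0,\tau^2I)$ and $\sigma^2\in\{e^{3Tj}:1\le j\le H\}$. The design matrix has full row rank, so the $H$ resulting laws merge in total variation as $\tau\to\infty$.

The functional $-\log\{\Sigma_{11}(\Sigma^{-1})_{pp}\}$ equals $\log\sigma^2$ and is $1$-Lipschitz for $\delta$. An estimate with error at most $T$ therefore identifies $j$. Its worst-case success probability is at most $1/H$, and $H$ is arbitrary.

For $n=1$, use these priors in size $2\times1$ and apply (R2). Passing to a principal submatrix cannot increase $\delta$.

*(d)* Consider the standard bivariate normal laws with correlations $1/2$ and $-1/2$. The first density exceeds the second exactly where the two coordinates have the same sign. That event has probabilities $2/3$ and $1/3$, so the total variation distance is $1/3$. Every test between the two laws has maximal error at least $1/3$, and (R2) completes the proof. ∎

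**Proof of Corollary 2.** The stated condition forces $n\ge2$ eventually, and keeps $\varrho$ bounded for both factors. Sufficiency follows from Theorem 3 and

$$\delta(\widehat\Psi\otimes\widehat\Sigma,\Gamma)=\delta(\widehat\Psi,\Psi)+\delta(\widehat\Sigma,\Sigma).$$

Conversely, $\Gamma$ has principal submatrices proportional to $\Sigma$ and to $\Psi$. If the condition fails, then along a subsequence either Theorem 4(c) applies to one factor, or Theorem 4(b) applies with $\varrho\to\infty$. ∎

**Proof of Corollary 3.** Enumerate both index sets. Apply Theorem 2 to the leading $m\times m$ sections, with $J$ fixed and $t=2\log m$. By the Borel–Cantelli lemma, the estimates recover every finite section of $\sigma/\sigma(1,1)$ almost surely. The same holds for $\psi/\psi(1,1)$. After whitening by these recovered kernels, the mean square of the entries converges almost surely to the remaining scalar $\sigma(1,1)\psi(1,1)$.

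For one path, start from the two laws in the proof of Theorem 4(d). Add columns and rows alternately by Lemma 5, with errors summing to at most $1/12$. This defines two priors on strictly positive definite kernels, with $R^\Sigma_{12}=1/2$ and $R^\Sigma_{12}=-1/2$.

The two mixture laws are within $1/2$ in total variation on every finite section, and hence on the product $\sigma$-field. An almost surely correct estimator would make them mutually singular, which is a contradiction. ∎
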